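# Optimal Model Size for Learned Cardinality Estimation over Joins

Claude

*Autonomous unpublished manuscript*

## Abstract

Learned cardinality estimators are used mainly on joins, but existing bounds on the model size needed for an error guarantee concern a single table. We give bounds for joins in terms of the sizes of the base tables, tight up to polylogarithmic factors. For a class containing all tree-shaped joins and many cyclic ones, absolute error $\epsilon$ requires $2^{\Phi}$ bits, where $\Phi$ is the value of a maximum flow with a cost budget in the graph of the schema. The same formula governs worst-case and average-case error. When a constant relative error is also tolerated, we characterize the required size for every join, and show that weighted samples of the base tables attain it. Finally, no computable formula for the exponent covers all joins. Given an acyclic join and its table sizes, it is undecidable whether any model can be polynomially smaller than the database.

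## 1 Introduction

A query optimizer needs to know how many tuples of a join satisfy a set of filters. Learned estimators answer this question from a small model of the database (Kipf et al., 2019; Yang et al., 2020). Zeighami & Shahabi (2024) asked how many bits a model must have to guarantee a given error on all databases, and proved bounds for one table. Their Appendix A notes that treating a join as one large table should overestimate the answer, and raises the question of bounds in terms of the base tables.

This paper studies that question. Suppose the tables have $n_1,\dots,n_m$ records. Let $n=\max_i n_i$, and let $J=\prod_i n_i$ be the largest possible join size. Ignoring logarithms, one can store the tables in $n$ bits, or summarize their join to error $\epsilon$ in $J/\epsilon$ bits. Both choices can be polynomially wasteful at once. The contents of one table often reach the filtered columns only through other tables, and those tables limit how much of it any query can see.

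| Joins | Worst-case error | Average-case error | Relative error |
|---|---|---|---|
| Simple (Theorem 1) | $2^{\Phi(\epsilon)}$ | $2^{\Phi(\epsilon)}$ | $2^{\Phi(\epsilon)}$ |
| All (Theorems 1, 2) | at least $\kappa(\epsilon)$ | at least $2^{\Phi(\epsilon)}$ | $\kappa(\epsilon)$ |
| Acyclic (Theorem 3) | exponent undecidable | exponent undecidable | exponent undecidable |

**Table 1:** Required model size, up to polylogarithmic factors. Simple joins, $\Phi$ and $\kappa$ are defined in Sec. 3.

### 1.1 Our Results

Theorem 1 gives an explicit formula. Send flow from one table to the filtered columns, with capacity $\log n_i$ at table $i$ and a budget of $\log(J/\epsilon)$ on the total load of the tables. If $\Phi$ is the largest flow value, the required size is $2^\Phi$. The lower bound holds for all joins, even for average error under uniform queries. The upper bound holds for simple joins, even for worst-case error.

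Theorem 2 covers every join when a constant relative error is allowed in addition to $\epsilon$. The required size is then a combinatorial quantity $\kappa$, the largest number of sufficiently heavy join tuples that one table can switch on and off independently.

Theorem 3 shows that some restriction on the join in Theorem 1 is unavoidable. For general joins, no algorithm can decide whether the required size is $n^{1-o(1)}$ or $n^{1-\Omega(1)}$.

### 1.2 Discussion

For one table, model size is roughly proportional to $1/\epsilon$. For joins it can instead decrease as $\epsilon^{-1/2}$ or $\epsilon^{-1/3}$, or stay flat over a polynomial range of errors (Sec. 4). Single-table bounds are therefore a poor guide to how much space a looser guarantee saves.

The results are information theoretic, and the hidden factors depend on the schema. For purely absolute error on joins that are not simple, we prove lower bounds and undecidability, but no matching upper bound.

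## 2 Preliminaries

**Setup.** A schema consists of tables $1,\dots,m$ with nonempty attribute sets $A_1,\dots,A_m$, and a nonempty set $P\subseteq V=\bigcup_iA_i$ of *filter attributes*. Values lie in $\mathcal D=\{1/u,2/u,\dots,1\}$. Table $i$ is a multiset of at most $n_i$ records, with multiplicity function $w_i$ on $\mathcal D^{A_i}$. For $t\in\mathcal D^V$, write $t_i$ for its restriction to $A_i$. Projections of sets of tuples are denoted $\pi_i$, $\pi_P$, and so on.

**Cardinality Estimation.** A query $q$ specifies an interval $[b_v-r_v,b_v]$ for each $v\in P$, with $b_v,r_v\in[0,1]$. Write $t\in q$ if $t$ satisfies all these conditions. The answer is the size of the filtered natural join,
$$f_w(q)=\sum_{t\in q}\ \prod_{i=1}^m w_i(t_i).$$
We also use this formula for nonnegative real weights $w_i$.

**The Model Size Problem.** We use the formulation of Zeighami & Shahabi (2024). A training function maps the whole database to a string $\theta$ of $\sigma$ bits. An inference function returns $\hat f(q;\theta)$ without access to the data. Both functions are arbitrary.

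**Definition 1 (Required Model Size).** Fix $\delta\in(0,1/2]$. Each quantity below is the least $\sigma$ for which the stated guarantee can hold on all databases.

- $\Sigma^\infty(\epsilon)$: $|\hat f-f_w|\le\epsilon$ for every query.
- $\Sigma^1(\epsilon)$: $\mathbb E|\hat f-f_w|\le\epsilon$ when all $b_v,r_v$ are independent and uniform.
- $\Sigma^{\rm rel}(\epsilon)$: $|\hat f-f_w|\le\epsilon+\delta f_w$ for every query.

Clearly $\Sigma^1,\Sigma^{\rm rel}\le\Sigma^\infty$. The theorems assume $n\ge2$, $u\ge4n$ and $1/5\le\epsilon\le J$. Logarithms are binary. Implied constants depend only on the schema and $\delta$. We write $a\lesssim b$, or $a=\tilde O(b)$, if $a\le b(\log u)^{O(1)}$.

## 3 Bounds on Model Size for Joins

All proofs are in Appendices B and C.

### 3.1 Bounds Considering Absolute Error

The *incidence graph* connects each table to its attributes. A join is *simple* if every attribute on a cycle of this graph is unfiltered and belongs to exactly two tables. This includes all joins whose incidence graph is a tree, such as chains, stars, snowflakes and many tables sharing one key. It also includes every join, however cyclic, whose join columns are unfiltered and matched in pairs.

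Fix a source table $e$. A *route* is a simple path from $e$ to a filter attribute. It *loads* table $i$ if it contains an attribute of $A_i$. A flow gives each route $R$ an amount $x_R\ge0$. The load $\ell_i$ is the total amount on the routes that load $i$. In particular, $\ell_e$ is the value of the flow. Define
$$\Phi(\epsilon)=\max_{e,\,x}\Big\{\ell_e\ :\ \ell_i\le\log n_i\ \text{ for all } i,\quad \sum_i\ell_i\le\log\frac J\epsilon\Big\}.$$

**Theorem 1.**

(i) For every join, each of $\Sigma^\infty(\epsilon)$, $\Sigma^1(\epsilon)$ and $\Sigma^{\rm rel}(\epsilon)$ is at least $\Omega(2^{\Phi(\epsilon)})-1$.

(ii) For every simple join, each is $\tilde O(2^{\Phi(\epsilon)})$.

For simple joins, each load is the flow through a single node (Lemma 3). Thus $\Phi$ is found by solving $m$ linear programs of polynomial size. The upper bound applies to every distribution of range queries, so the uniform distribution is a hardest one, up to polylogarithmic factors.

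### 3.2 Bounds Considering Relative Error

A set $T\subseteq\mathcal D^V$ is a *switch set* if

1. for some table $e$, the records $t_e$, $t\in T$, are distinct, and
2. each $t\in T$ is the only tuple of $\pi_1(T)\bowtie\dots\bowtie\pi_m(T)$ with its values on $P$.

It is *affordable at $\epsilon$* if $|\pi_i(T)|\le n_i$ for all $i$ and $\prod_i|\pi_i(T)|\le J/\epsilon$. Let $\kappa(\epsilon)$ be the largest size of such a set.

**Theorem 2.** For every join,
$$\Omega(\kappa(\epsilon))-1\ \le\ \Sigma^{\rm rel}(\epsilon)\ \le\ \tilde O(\kappa(\epsilon)).$$
The upper bound is attained by storing a weighted subset of each table and running the query on these subsets.

So for this guarantee, no architecture improves on suitably chosen samples by more than a polylogarithmic factor in the worst case.

### 3.3 Computing the Bounds

A join is *acyclic* ($\alpha$-acyclic) if its tables can be arranged in a tree in which the tables containing any given attribute form a subtree.

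**Theorem 3.** Consider inputs consisting of an acyclic schema and positive integers $b_1,\dots,b_m$. Set $n_i=N^{b_i}$, $u=4n$ and $\epsilon=1$, and let $N\to\infty$. No algorithm can distinguish the following cases, even when one is promised to hold.

(i) $\Sigma^\infty$, $\Sigma^1$ and $\Sigma^{\rm rel}$ are all $n^{1-o(1)}$.

(ii) All three are $O(n^{1-\gamma})$ for some $\gamma>0$.

The input contains no keys or other dependencies. For the same input, the exponent of the largest duplicate-free join is given by a linear program (Atserias et al., 2013).

**Corollary 1.** The size bounds of Theorems 1–3 also hold for range-sum estimation, where the summed attribute is an additional unfiltered column of one table.

## 4 Worked Examples

We evaluate the bounds on three schemas, omitting polylogarithmic factors and taking $\epsilon\ge1$.

**Every table has its own filter column.** The route from the largest table to its own filter column loads no other table. The required size is therefore $\min\{n,J/\epsilon\}$ for any join, and one of the two obvious models is optimal.

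**A link table.** Consider $R(A,K)\bowtie F(K,K')\bowtie S(K',B)$, filtered on $A$ and $B$, with $|F|\le n$ and $|R|,|S|\le\sqrt n$. Here $J=n^2$. Each route from $F$ loads two tables, which gives $n/\sqrt\epsilon$. The other sources give $\min\{\sqrt n,n^2/\epsilon\}$.

| Error | Better obvious model | Required size |
|---|---|---|
| $\epsilon\le n$ | $n$ | $n/\sqrt\epsilon$ |
| $n\le\epsilon\le n^{3/2}$ | $n^2/\epsilon$ | $\sqrt n$ |
| $n^{3/2}\le\epsilon\le n^2$ | $n^2/\epsilon$ | $n^2/\epsilon$ |

**A snowflake.** Replace each of $R$ and $S$ by a chain of $L$ tables of size $\sqrt n$, filtered at the far end. The required size is $n/\epsilon^{1/(L+1)}$ for $\epsilon\le n^{(L+1)/2}$.

## 5 Related Work

The closest work is Zeighami & Shahabi (2024). Our lower bounds use their packing approach, including the repetition of records. For one table, Phillips (2008) gives nearly optimal summaries, and Wei & Yi (2018) give tight bit bounds in two dimensions.

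For joins, Alon et al. (2002) prove lower bounds for signatures built separately for each table. In our setting training sees all tables, and the difficulty comes from the filters. Olteanu & Závodný (2015) bound exact representations in particular factorized formats. Another line of work bounds the size of the join itself (Atserias et al., 2013; Gottlob et al., 2012; Abo Khamis et al., 2017; Mengel & Romashchenko, 2026). Our flow instances resemble the colorings of Gottlob et al., and the quantity in Lemma 7 is related to the disjunctive datalog bounds of Abo Khamis et al. We know of no earlier tight bounds for unrestricted models of filtered joins.

Several tools come from elsewhere. Splitting tables into nearly uniform parts follows Alon et al. (2007). Bounding rank by a cut is standard for tensor networks (Cui et al., 2016). Theorem 2 uses sensitivity sampling (Langberg & Schulman, 2010), and $\kappa$ is a multi-table analogue of the non-redundancy parameter in Brakensiek & Guruswami (2025).

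Lemma 6 adapts the Dowling geometries of Kühne & Yashfe (2022) and the Desargues argument by which Yashfe (2025) proved that recognizing limits of entropy functions is undecidable. We prove the variant we need. The new step in Theorem 3 is the reduction to table sizes alone, in Lemma 7 and Sec. B.6.

## 6 Conclusion

The model size needed for a join depends on how much information its tables can pass to the filtered columns. This amount is a flow value for simple joins, and its exponent is undecidable in general. It remains open whether $\Sigma^\infty=\tilde O(\kappa)$ for all joins, and how key constraints change the trade-off.

## References

- M. Abo Khamis, H. Ngo, D. Suciu. What do Shannon-type inequalities, submodular width, and disjunctive datalog have to do with one another? *PODS*, 2017.
- N. Alon, P. Gibbons, Y. Matias, M. Szegedy. Tracking join and self-join sizes in limited storage. *JCSS*, 2002.
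- N. Alon, I. Newman, A. Shen, G. Tardos, N. Vereshchagin. Partitioning multi-dimensional sets in a small number of "uniform" parts. *European J. Combin.*, 2007.
- A. Atserias, M. Grohe, D. Marx. Size bounds and query plans for relational joins. *SIAM J. Comput.*, 2013.
- J. Brakensiek, V. Guruswami. Redundancy is all you need. *STOC*, 2025.
- S. Cui, M. Freedman, O. Sattath, R. Stong, G. Minton. Quantum max-flow/min-cut. *J. Math. Phys.*, 2016.
- G. Gottlob, S. Lee, G. Valiant, P. Valiant. Size and treewidth bounds for conjunctive queries. *JACM*, 2012.
- T. Kaced. Equivalence of two proof techniques for non-Shannon-type inequalities. *ISIT*, 2013.
- O. Kharlampovich. A finitely presented solvable group with unsolvable word problem. *Izv. Akad. Nauk SSSR Ser. Mat.*, 1981.
- A. Kipf et al. Learned cardinalities: Estimating correlated joins with deep learning. *CIDR*, 2019.
- L. Kühne, G. Yashfe. On entropic and almost multilinear representability of matroids. arXiv preprint, 2022.
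- M. Langberg, L. Schulman. Universal ε-approximators for integrals. *SODA*, 2010.
- E. Lawler, C. Martel. Computing maximal "polymatroidal" network flows. *Math. Oper. Res.*, 1982.
- K. Makarychev, Y. Makarychev, A. Romashchenko, N. Vereshchagin. A new class of non-Shannon-type inequalities for entropies. *Commun. Inf. Syst.*, 2002.
- S. Mengel, A. Romashchenko. Size bounds for CQs under acyclic constraints. arXiv:2608.26775, 2026.
- D. Olteanu, J. Závodný. Size bounds for factorised representations of query results. *ACM TODS*, 2015.
- J. Phillips. Algorithms for ε-approximations of terrains. *ICALP*, 2008.
- Z. Wei, K. Yi. Tight space bounds for two-dimensional approximate range counting. *ACM Trans. Algorithms*, 2018.
- Z. Yang et al. NeuroCard: One cardinality estimator for all tables. *PVLDB*, 2020.
- G. Yashfe. On the recognition problem for limits of entropy polymatroids. arXiv preprint, 2025.
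- S. Zeighami, C. Shahabi. Towards establishing guaranteed error for learned database operations. *ICLR*, 2024.
- Z. Zhang, R. Yeung. A non-Shannon-type conditional inequality of information quantities. *IEEE Trans. Inf. Theory*, 1997.

## A Discussion

**Duplicates.** We allow duplicate records, as SQL does. At $\epsilon=1/5$, the worst-case and relative guarantees already distinguish a count of 0 from a count of 1. The lower bounds then need each record only once, so these cases also hold for duplicate-free tables.

**Keys and self-joins.** The upper bounds remain valid under key constraints, and for self-joins if each alias is treated as a table. We do not claim the lower bounds in those settings.

## B Proofs

### B.1 Intuition

A flow yields a switch set by copying independent bits along each route. Conversely, the entropies of a nearly uniform database define a flow network. If all cuts that matter are small, a few reweighted records reproduce every answer. If a large flow exists, the tables agree on many bits, so their join is small and cheap to summarize. The capacities and the budget in $\Phi$ express these two alternatives.

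### B.2 Background

A *polymatroid* is a monotone submodular set function $h$ with $h(\emptyset)=0$. We write unions by juxtaposition and put $h(A\mid B)=h(AB)-h(B)$. We say $B$ *determines* $A$ if $h(A\mid B)=0$. Joint entropy is a polymatroid, and limits of entropy functions are called *almost entropic*.

**Fact 1** (Phillips, 2008). In fixed dimension, any $M$ points have a weighted subset of size $O((1+M/\epsilon)\operatorname{polylog}(2+M/\epsilon))$ that gives all box counts within $\epsilon$.

**Fact 2** (Lawler & Martel, 1982). Suppose each node of a directed network has one polymatroid bounding the flow on sets of its entering arcs, and one for its leaving arcs. Take a node set containing the source but not the sink, and charge each arc leaving it to its tail or head. The capacity of this cut is the sum, over nodes, of the polymatroid value of the arcs charged there. The maximum flow equals the minimum capacity.

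**Fact 3.** Almost entropic functions form a closed convex cone (Zhang & Yeung, 1997), and hence are closed under conditioning. Given such an $h$ and sets $A,B,C$, there is an almost entropic extension by an element $z$ with
$$h(z\mid AB)=0,\qquad h(W\mid z)=h(W\mid C)\quad\text{for }W\in\{A,B,AB\}.$$
This is the Ahlswede–Körner lemma (Makarychev et al., 2002; Kaced, 2013).

**Fact 4** (Kharlampovich, 1981). There is a finitely presented solvable group $\Gamma$ with undecidable word problem.

### B.3 Lower Bounds

The definitions of $\kappa$ and $\Phi$ make sense for all $0<\epsilon\le J$, where $\kappa\ge1$ and $\Phi\ge0$. For $\epsilon>J$ we have $\kappa=0$. The following lemmas are proved in Appendix C, as are the later ones.

**Lemma 1.** Let $L\ge1$. Then $\kappa(L\epsilon)\ge\lfloor\kappa(\epsilon)/L\rfloor$. Also, $\Phi(L\epsilon)\ge\Phi(\epsilon)-\log L$ whenever the right side is nonnegative. Consequently, $\kappa(\epsilon/L)\le2L\kappa(\epsilon)$ and $\Phi(\epsilon/L)\le\Phi(\epsilon)+\log L$.

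**Lemma 2.** Let $C_0=2^{m+4}32^{|P|}$, and let $T$ be a switch set affordable at $C_0\epsilon$. Then $\Sigma^{\rm rel}(\epsilon)\ge|T|$. If $\pi_P(T)$ is a Cartesian product, then also $\Sigma^1(\epsilon)\ge|T|/8$.

Together they prove the lower bound in Theorem 2.

*Proof of Theorem 1(i).* We may assume $\Phi(\epsilon)\ge\log C_0$. Take an optimal flow for $C_0\epsilon$. Stop each route at its first filter attribute, which increases no load, and round each $x_R$ down to an integer. By Lemma 1, the value is at least $\Phi(\epsilon)-O(1)$.

Assign a string of $x_R$ bits to each route $R$. Let the value of an attribute encode the strings of the routes through it. Let $T$ be the set of tuples obtained from all assignments. Then $|\pi_i(T)|=2^{\ell_i}$ and $|T|=2^{\ell_e}$.

Consecutive attributes of a route lie in a common table, so the join of the projections is exactly $T$. Each route contains exactly one filter attribute. Hence $\pi_P(T)$ is a Cartesian product, and the values on $P$ identify the tuple. Lemma 2 applies. ∎

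### B.4 Proof of Theorem 1(ii)

**Lemma 3.** Let the join be simple and $i\ne e$. If some $v\in A_i$ lies on every path from $e$ to $i$, the routes that load $i$ are those through $v$. Otherwise, they are those through $i$.

**Lemma 4.** Each table can be partitioned into $\tilde O(1)$ parts with the following property. Let $h(B)$ be the entropy of the $B$-projection of a uniformly random record of a part. For every attribute set $B$, the part has $\tilde O(2^{h(B)})$ distinct $B$-values, each of probability $\tilde O(2^{-h(B)})$.

By multilinearity, $f_w$ is a sum over $\tilde O(1)$ databases, each consisting of one part of every table. We model each separately, dividing the error equally. By Lemma 1, it suffices to model one such database with error $\eta\gtrsim\epsilon$ in $\tilde O(2^{\Phi(\eta)})$ bits. Let $h_i$ be its entropy functions, and let $g(v)=\min_{i:\,v\in A_i}h_i(v)$.

**The network.** Direct every incidence edge both ways, and add an arc from each filter attribute to a sink. Impose these capacities, separately on entering and leaving arcs.

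- At table $i$, the arcs incident to an attribute set $B$ carry at most $h_i(B)$.
- At attribute $v$, any set of arcs carries at most $g(v)$.
- At the sink, the arc from $v$ carries at most $g(v)$.

Let $\varphi_e$ be the maximum flow from table $e$, and let $\varphi=\max_e\varphi_e$. We construct two models.

**A model of size $\tilde O(2^\varphi)$.** Fix $e$ and a minimum cut from Fact 2. Let $Z$ be the set of attributes incident to its arcs. Let $\mathcal Z$ be the set of $Z$-values of join tuples. Applying Lemma 4 to each term of the cut capacity gives $|\mathcal Z|\lesssim2^{\varphi_e}$.

Every route meets $Z$. So after deleting $Z$ from the incidence graph, the component of $e$ contains no filter attribute. Summing separately over this component and the rest gives
$$f_w(q)=\sum_{z\in\mathcal Z}\alpha_z(w)\,\beta_z(w,q).$$
Here $\alpha_z$ is linear in $w_e$ and does not depend on $q$, while $\beta_z$ does not depend on $w_e$. This holds for all weights supported on the present records.

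By Carathéodory's theorem, we can replace $w_e$ by nonnegative weights on at most $|\mathcal Z|+1$ of its records, preserving every $\alpha_z$ and the total weight. No answer changes. Do this for each table in turn, and then round the weights down to multiples of $\eta/(mnJ)$. The error is at most $\eta$, and each remaining record takes $O(\log u)$ bits.

**A model of the join.** Take $e$ with $\varphi_e=\varphi$ and a maximum flow from it. Cancel its cycles and decompose it into routes, with loads $\ell_i$. Order the tables that carry flow topologically, starting with $e$, and put the others last. Let $B_i$ be the set of attributes that table $i$ shares with earlier tables. We claim that
$$\ell_i\le h_i(B_i)\qquad(i\ne e).\tag{1}$$

In the first case of Lemma 3, $\ell_i\le g(v)\le h_i(v)$. Suppose $\ell_i>0$. If $i$ carries flow, the table preceding $v$ on a route through $i$ comes before $i$. If $i$ carries none, every table feeding $v$ comes before $i$. Either way $v\in B_i$, which gives (1). In the second case, all flow enters $i$ from attributes fed by earlier tables, and the capacity at $i$ gives (1).

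It follows that $\ell_i\le\log n_i$ for $i\ne e$. Also $\ell_e=\varphi\le h_e(A_e)\le\log n_e$.

Now build a join tuple one table at a time, in the chosen order. By Lemma 4 there are $\tilde O(n_i2^{-h_i(B_i)})$ choices at table $i$, counting multiplicity. By (1), the join has size $\tilde O(J\,2^{-\sum_{i\ne e}\ell_i})$. Fact 1 gives a model of size $\tilde O(1+2^\psi)$, where
$$\psi=\log(J/\eta)-\sum_{i\ne e}\ell_i.$$

**Combining the models.** If $\psi\le0$, the second model has size $\tilde O(1)$. Otherwise, scale the flow down to value $\min\{\varphi,\psi\}$. It respects the capacities $\log n_i$, and its total load is at most $\log(J/\eta)$. Hence $\min\{\varphi,\psi\}\le\Phi(\eta)$, and the smaller model suffices. ∎

### B.5 Proof of the Upper Bound in Theorem 2

Call $w$ a *reweighting* if it is supported on the original records, its nonzero weights are at least 1, and table $i$ has total weight $\tilde O(n_i)$. For a record $x$ of table $e$, let $f_w(q,x)$ be the contribution to $f_w(q)$ of tuples using $x$. Its *sensitivity* is
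$$s(x)=\max_q\frac{f_w(q,x)}{f_w(q)+\epsilon}.$$

**Lemma 5.** For every reweighting and every table, $\sum_xs(x)\lesssim\kappa(\epsilon)$.

Put $\delta'=\delta/(4m)$. Keep each record $x$ independently with probability $p_x=\min\{1,\Lambda s(x)\}$, and divide its weight by $p_x$. Each random contribution to a query $q$ is at most $(f_w(q)+\epsilon)/\Lambda$. By the Chernoff bound, $f_w(q)+\epsilon$ changes by a factor in $1\pm\delta'$, except with probability $2\exp(-\delta'^2\Lambda/3)$.

At most $(n+1)^{2|P|}$ queries are distinct on the data. So for a suitable $\Lambda=O(\log n)$, all are preserved with probability at least $3/4$. By Markov's inequality, with probability at least $1/2$ both the sample size and the total weight are within four times their expectations. Fix an outcome with all these properties. It is again a reweighting.

Do this for each table in turn, and round the weights up to powers of $1+\delta'$. The total error is at most $\delta(f_w(q)+\epsilon)$. By Lemma 5 there remain $\tilde O(\kappa(\epsilon))$ records, each taking $O(\log u)$ bits. ∎

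### B.6 Proof of Theorem 3

A *rank system* consists of:

- finitely many variables $z$, with sizes $d_z$;
- a list of sets declared independent;
- a list of upper bounds $(A,b_A)$;
- an ambient size $d_0$.

All numbers are positive integers, and $d_A=\sum_{z\in A}d_z$. A *solution* is a polymatroid with $h(z)=d_z$, with $h(I)=d_I$ for each declared set $I$, and with $h(A)\le b_A$ for each upper bound.

The system is *nearly linear* if, for every $\gamma>0$, there are an integer $\lambda\ge1$ and surjective linear maps $Z_z:\mathbb F_2^{d_0\lambda}\to\mathbb F_2^{d_z\lambda}$ as follows. The stacked map $Z_I$ is surjective for each declared set, and $\operatorname{rank}Z_A\le(b_A+\gamma)\lambda$ for each upper bound.

**Lemma 6.** From a word $\omega$ in $\Gamma$, one can compute a rank system that is nearly linear if $\omega\ne1$, and has no almost entropic solution if $\omega=1$.

Table sizes express only upper bounds on entropy. The next lemma replaces all the lower bounds in a rank system by just two.

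**Lemma 7.** From a rank system, one can compute disjoint attribute sets $X,Y$, an integer $r$, and integer constraints $(B,b)$ with $B\subseteq X\cup Y$ and $1\le b\le r$, including $(X\cup Y,r)$, such that the following holds. Call a set $T$ of tuples *admissible* if its tuples are distinct on $X$, are distinct on $Y$, and satisfy $|\pi_B(T)|\le N^b$ for all constraints. Let $\nu(N)$ be the largest admissible size.

(i) If the system is nearly linear, then for each $\gamma>0$ there are admissible sets of size $\Theta_\gamma(N^{r/(1+\gamma)})$ whose projection on $Y$ is a Cartesian product.

(ii) If $\limsup\log\nu(N)/\log N=r$, the system has an almost entropic solution.

Apply both lemmas to $\omega$. Make two copies $(X^1,Y^1)$ and $(X^2,Y^2)$ of the attributes. In each copy, create a table on $B$ of size $N^b$ for each constraint $(B,b)$. Add a table $F$ on $X^1\cup X^2$ of size $n=N^{2r}$, and set $P=Y^1\cup Y^2$. This join is acyclic: attach the two tables on $X^j\cup Y^j$ to $F$, and attach the other tables to them.

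**Suppose $\omega\ne1$.** For $T$ from Lemma 7(i), $T\times T$ is a switch set of size $\Theta_\gamma(n^{1/(1+\gamma)})$, and its projection on $P$ is a product. It uses $o(n)$ records of $F$, so it is affordable at $C_0$ for large $N$. Since $\gamma$ is arbitrary, Lemma 2 gives the lower bound $n^{1-o(1)}$. Storing the database takes $\tilde O(n)$ bits, so case (i) holds.

**Suppose $\omega=1$.** Then $\nu(N)=O(N^{r-\gamma})$ for some $\gamma>0$. In any database, let $M_j(x,y)$ be the product of the multiplicities of the projections of $(x,y)$ in the tables of copy $j$. A nonzero $k\times k$ minor of $M_j$ gives $k$ nonzero entries in distinct rows and columns, and these form an admissible set. Hence $\operatorname{rank}M_j\le\nu(N)$.

Store all tables except $F$, using $\tilde O(N^r)$ bits. All answers are determined by the integer matrix $M_1^\top FM_2$. It lies in a space of dimension at most $\nu(N)^2$ that is known from the stored tables. It is therefore determined by its entries at $\nu(N)^2$ or fewer canonically chosen positions. This gives exact answers in $\tilde O(N^r+\nu(N)^2)$ bits, so case (ii) holds.

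An algorithm distinguishing the two cases would contradict Fact 4. ∎

*Proof of Corollary 1.* For the lower bounds, set the summed attribute to 1. For the upper bounds, write $u$ times its value in binary. Let $f^{(j)}$ count the join tuples for which bit $j$ is set. The range-sum is $\sum_j(2^j/u)f^{(j)}$, with coefficients summing to at most 2. Model each $f^{(j)}$ with absolute tolerance $\epsilon/2$, which the proofs above allow. ∎

## C Proof of Technical Lemmas

*Proof of Lemma 1.* A subset of a switch set is a switch set. Keeping $\lfloor|T|/L\rfloor$ tuples divides $|\pi_e(T)|$ by at least $L$ and enlarges no projection. Similarly, scaling a flow so that its value drops by $\log L$ reduces its total load by at least $\log L$. The consequences follow from $\kappa\ge1$ and $\Phi\ge0$. ∎

*Proof of Lemma 2.* Let $k=|T|\ge1$. Repeat each record of $\pi_i(T)$ exactly $\lfloor n_i/|\pi_i(T)|\rfloor$ times. Every join tuple then has the same multiplicity $W\ge16\cdot32^{|P|}\epsilon$.

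For $T'\subseteq T$, keep only the records $\pi_e(T')$ in table $e$. The point query at $t\in T$ returns $W$ if $t\in T'$, and 0 otherwise. As $W/2-\epsilon>\epsilon$, a model with the relative guarantee identifies $T'$. It needs $k$ bits.

Now let $\pi_P(T)$ be a product with $g_v$ values in attribute $v$, so that $\prod_vg_v=k$. The join then has no tuples outside $T$. Rename the values of $v$ as $\Delta_v,2\Delta_v,\dots,g_v\Delta_v$, where
$$\Delta_v=\lfloor u/(4g_v)\rfloor/u\ \ge\ 1/(8g_v).$$
For $1\le a\le g_v$, the event $b_v\in[a\Delta_v,(a+1)\Delta_v)$, $r_v\ge1/2$ selects exactly the first $a$ values. So each of the $k$ prefix boxes is queried with probability at least $16^{-|P|}/k$.

Each point count is a signed sum of prefix counts, and each prefix count is used by at most $2^{|P|}$ points. If two subsets differ in at least $k/4$ tuples, their answers therefore differ on average by at least
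$$\frac{16^{-|P|}}k\cdot2^{-|P|}\cdot\frac{Wk}4>2\epsilon.$$
They need different models. By the Gilbert–Varshamov bound, there are at least $\exp(k/8)$ subsets at these pairwise distances. ∎

*Proof of Lemma 3.* A route through an attribute of $A_i$ gives a walk from $e$ to $i$. This proves the first statement.

For the second, suppose a route contains $v\in A_i$ but not $i$. It enters $v$ from another table, and either ends there or continues to a third table. So $v$ is filtered or belongs to three tables, and it lies on no cycle. A path from $e$ to $i$ avoiding $v$ would create a cycle through $v$. Thus $v$ lies on every such path, and we are in the first case. ∎

*Proof of Lemma 4.* Label each record of the multiset $R$ by the rounded-down logarithm of the frequency of its $B$-value, for every $B$. There are $L=\tilde O(1)$ labels, so some class $U$ has $|U|\ge|R|/L$.

If its label at $B$ is $j$, then $U$ has at most $|R|/2^j$ distinct $B$-values, each of probability at most $2^{j+1}L/|R|$ in $U$. The product of these bounds is $2L$. Since $2^{h(B)}$ lies between the reciprocal of the largest probability and the number of values, $U$ has the required property. Remove $U$ and repeat. This ends after $O(L\log n)$ rounds. ∎

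*Proof of Lemma 5.* Take $e=1$ and assume $K=\sum_xs(x)\ge1$. Let $q_x$ attain $s(x)$, and put $G_x=f_w(q_x)+\epsilon$.

For $j=1,\dots,m$, we construct a reweighting $w'$ and a set $I$ of records of table 1, with $|I|\gtrsim K$, such that each $x\in I$ satisfies:

(a) $f_{w'}(q_x)\lesssim G_x$;

(b) for some records $y_1=x,y_2,\dots,y_j$ of tables $1,\dots,j$, the tuples in $q_x$ using all of them have total weight at least $G_x$.

**First step.** Keep each $x$ independently with probability $s(x)$, dividing its weight by $s(x)$. If kept, $x$ contributes exactly $G_x$ to $q_x$, and the other records contribute at most $G_x$ in expectation. Let $I$ consist of the kept records with $f_{w'}(q_x)\le3G_x$.

Then $\mathbb E|I|\ge K/2$ and $\mathbb E|I|^2\le K+K^2\le2K^2$. By the Paley–Zygmund inequality, $|I|\ge K/4$ with probability at least $1/32$. The total weight grows by a factor above 64 with probability at most $1/64$. So a suitable outcome exists.

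**From $j$ to $j+1$.** Divide the weight in (b) among the records of table $j+1$, into shares that sum to 1. Shares below $1/(2n)$ sum to at most $1/2$. With $L=\lceil\log n\rceil+2$, there is thus $p_x\in\{1,1/2,\dots,2^{1-L}\}$ such that at least $1/(4Lp_x)$ records have shares in $[p_x,2p_x)$. Restrict $I$ to the most common value $p$.

Keep each record of table $j+1$ independently with probability $p$, dividing its weight by $p$. For each $x\in I$, one of the records just identified survives with probability at least $1/(8L)$, and it satisfies (b). Each of $f_{w'}(q_x)$ and the total table weight grows by a factor above $32L$ with probability at most $1/(32L)$. So all three requirements hold with probability at least $1/(16L)$. Fix an outcome in which they hold for at least this fraction of $I$.

**Isolation.** After $m$ steps, each $x\in I$ has a single tuple $t^x\in q_x$ of weight at least $G_x$. By the pigeonhole principle, at a polylogarithmic loss in $|I|$, the weights of the records $t^x_i$ lie in fixed intervals $[a_i,2a_i)$. Delete all records with weights outside these intervals.

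Now table $i$ has $\tilde O(n_i/a_i)$ records, and $\prod_ia_i\ge2^{-m}G_x\ge2^{-m}\epsilon$. By (a), each $q_x$ contains at most $H=\tilde O(1)$ join tuples.

Keep every record independently with probability $1/(2H)$. Given that $t^x$ survives, any other tuple survives with probability at most $1/(2H)$, since it uses some other record. So $t^x$ is the only survivor in $q_x$ with probability at least $(2H)^{-m}/2$. In some outcome, these sole survivors form a set $T$ with $|T|\gtrsim K$.

The set $T$ is a switch set: its records in table 1 are distinct, and any tuple agreeing with $t^x$ on $P$ lies in $q_x$. Moreover $|\pi_i(T)|\le n_i$ and $\prod_i|\pi_i(T)|\lesssim J/\epsilon$. Lemma 1 gives $|T|\lesssim\kappa(\epsilon)$. ∎

*Proof of Lemma 6.* Add generators for inverses, for the identity, and for prefixes of the relators and of $\omega$. This gives a finite semigroup presentation of $\Gamma$ whose generators include $1$ and $\omega$. All its relations have the form $ab=c$, and they include $1g=g$ and $g1=g$ for each generator $g$.

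The system has variables $p_1,\dots,p_4$, and $g_{ij}$ for each generator $g$ and ordered pair $i\ne j$ in $\{1,2,3,4\}$. These have size 3. One more variable $s$ has size 1, and $d_0=12$. The declared independent sets are
$$\{p_1,p_2,p_3,p_4\},\qquad\{g_{ij},p_i\},\qquad\{g_{ij},p_j\},\qquad\{s,1_{12}\}.$$
The upper bounds, for all generators $g$, relations $ab=c$ and distinct $i,j,k$, are
$$h(p_i,p_j,g_{ij})\le6,\qquad h(a_{ij},b_{jk},c_{ik})\le6,\qquad h(s,\omega_{12})\le3.$$

**The case $\omega\ne1$.** Solvable groups are amenable. Let the generators act by left multiplication on a Følner set, complete the partial maps to permutations, and take three copies. For any $0<\gamma\le1$, this gives $3\lambda\times3\lambda$ permutation matrices $\Pi_g$ such that:

- $\Pi_1$ is the identity;
- $\Pi_a\Pi_b-\Pi_c$ has rank at most $\gamma\lambda$ for each relation;
- $\Pi_\omega$ has at most $\gamma\lambda$ fixed points.

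Take $p_i\in\mathbb F_2^{3\lambda}$ as coordinates, and let $g_{ij}=p_i-\Pi_gp_j$. Then
$$a_{ij}+\Pi_ab_{jk}-c_{ik}=(\Pi_c-\Pi_a\Pi_b)p_k,$$
which gives the second family of bounds. The rank of $\Pi_1-\Pi_\omega$ is $3\lambda$ minus the number of cycles of $\Pi_\omega$, so it is at least $\lambda$. We can therefore take $s$ to be $\lambda$ linear forms in $\omega_{12}$ that are independent modulo $1_{12}$. The remaining requirements are immediate.

**The case $\omega=1$.** Suppose there is an almost entropic solution, and divide it by 3. Call $x$ an *$ij$-point* if $h(x)=1$ and any two of $x,p_i,p_j$ determine the third. Each $g_{ij}$ is an $ij$-point. Identify points that determine each other. An $ij$-point, a $jk$-point and an $ik$-point form a *flat triangle* if their joint rank is 2. We need two observations.

(F1) Any two points of a triangle, together with one of $p_i,p_j,p_k$, determine all of $p_i,p_j,p_k$. So the two points have rank 2, and in a flat triangle they determine the third. The third is unique. If $z$ and $z'$ both complete the $ij$-point $x$ and the $jk$-point $y$, submodularity gives
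$$h(z,z')\le h(x,y)+h(p_i,p_k)-h(x,y,p_i,p_k)=1.$$

(F2) Choose one point for each of the six pairs of indices. If three of the four triangles are flat, so is the fourth. Indeed, the flat ones share an index. The three points at that index determine the fourth triangle, and so do the three $p$'s of that triangle. These two triples have joint rank 4, so the triangle has rank at most $3+3-4=2$.

A *family* $a$ assigns an $ij$-point $a_{ij}$ to each ordered pair. Write $ab=c$ if $(a_{ij},b_{jk},c_{ik})$ is flat for all distinct $i,j,k$. By (F1), products are unique when they exist. Applying (F2) to $a_{ij},b_{jk},c_{kl},x_{ik},y_{jl},z_{il}$ shows that
$$ab=x\ \text{ and }\ bc=y\quad\Longrightarrow\quad(xc=z\iff ay=z).\tag{2}$$

Call $a$ *coherent* if $1a=a=a1$. The generator families are coherent. We claim that any two coherent families $a,b$ have a product in an almost entropic extension.

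Fix $i,k$, and let $j,l$ be the other indices. Put
$$A=\{p_i,p_k\},\qquad B=\{a_{ij},b_{jk}\},\qquad C=\{a_{il},b_{lk}\}.$$
Each has rank 2, while $h(AB)=h(AC)=3$ and $h(ABC)=4$. By coherence, $B$ and $1_{jl}$ determine $C$, so $h(BC)\le3$. Equality holds because adding $p_i$ gives rank 4.

Fact 3 supplies $z$ with $h(z)=h(AB)-h(AB\mid C)=1$ and $h(Az)=h(Bz)=2$. Submodularity then gives
$$h(Cz)\le h(AC)+h(BC)-h(ABC)=2.$$
Since $B$ determines $z$ and is independent of each of $p_i$ and $p_k$, the element $z$ is an $ik$-point. It completes both $B$ and $C$ to flat triangles. Doing this for every ordered pair proves the claim.

Applying (2) to $(1,a,b)$ and to $(a,b,1)$ shows that the product is coherent. Iterate these extensions for all products of generators. By (2), the resulting families form a semigroup, and the generator families satisfy the defining relations of $\Gamma$. Hence $\omega_{12}$ and $1_{12}$ determine each other. But $s$ has positive rank, is determined by the first, and is independent of the second. This is a contradiction. ∎

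*Proof of Lemma 7.* First make the declared sets disjoint. Replace the members $z$ of each by fresh copies $z'$, add the bounds $h(z,z')\le d_z$, and declare each original variable as a singleton. This preserves near linearity and the existence of almost entropic solutions. The declared sets now partition the variables into *blocks*.

Let $X$ consist of an attribute $x_0$ of size $d_0$ and an attribute $x_z$ of size $d_z$ for each variable. Define $Y=\{y_0\}\cup\{y_z\}$ in the same way, and put $r=d_0+\sum_zd_z$. Bound each attribute by its size, include $(X\cup Y,r)$, and add these constraints, capped at $r$:
$$\begin{aligned}
&(\{x_0,x_z,y_z\},\ d_0+d_z)&&\text{for each variable }z,&&(3)\\
&((Y\setminus y_I)\cup x_I,\ r-d_I)&&\text{for each block }I,&&(4)\\
&(x_A\cup y_A,\ d_A+b_A)&&\text{for each upper bound }(A,b_A).&&(5)
\end{aligned}$$

**Part (i).** Let $L_I$ be a right inverse of $Z_I$. Define
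$$y_z=Z_zx_0+x_z,\qquad y_0=x_0-\sum_IL_Iy_I.$$
This is a linear bijection from all values of $X$ to all values of $Y$. The projection in (3) has dimension $(d_0+d_z)\lambda$. The one in (5) has dimension $d_A\lambda+\operatorname{rank}Z_A$. For (4), observe that
$$x_I=y_I-Z_Ix_0=-Z_I\Big(y_0+\sum_{I'\ne I}L_{I'}y_{I'}\Big)$$
is a function of $Y\setminus y_I$.

So on the graph of this bijection, each constraint $(B,b)$ has a projection of dimension at most $(b+\gamma)\lambda\le b(1+\gamma)\lambda$. Take the direct sum of $\lfloor\log N/((1+\gamma)\lambda)\rfloor$ copies of the graph. It is admissible, has the stated size, and its projection on $Y$ is a full product.

**Part (ii).** Take uniform distributions on largest admissible sets, divide their entropy functions by $\log N$, and pass to a suitable convergent subsequence. The limit $h$ is almost entropic, with $h(X)=h(Y)=r$ and $h(B)\le b$ for every constraint. Thus the attributes of $X$ are independent and have their full sizes, and so do those of $Y$.

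Define $h'(A)=h(y_A\mid X\setminus x_0)$, which is almost entropic by Fact 3. By (3), $x_0$ and $x_A$ determine $y_A$. They are independent of the rest of $X$, so $h'(A)=h(y_A\mid x_A)$. Now (5) gives $h'(A)\le b_A$, and (4) gives
$$h'(I)\ge h\big(y_I\mid x_I,\ Y\setminus y_I\big)\ge r-(r-d_I)=d_I.$$
Since $h'(z)\le d_z$ for every variable, equality holds for each block and each variable. Hence $h'$ is a solution. ∎
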